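# The Intermediate Regret of Bayesian Contextual Selection under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual selection, an experimenter chooses both the alternative and the covariates of each sample, in order to learn which alternative is best at each covariate value. We determine how much regret must be incurred during sampling. The model has a fixed number of alternatives, covariates in $[0,1]^d$ with a density bounded above and away from zero, Gaussian noise, and independent Matérn priors of known smoothness $\nu$. For $\nu>2$, the least Bayes regret needed to reach opportunity cost $\delta$ has exact order $(\log 1/\delta)^{\max\{2,\,1+d/(2\nu-2)\}}$. For $\nu=2$ it is polylogarithmic. For $\nu<2$ it is a power of $1/\delta$, which we identify up to logarithmic factors. For each $\nu$, one strategy attains these bounds and also uses the smallest possible budget, up to logarithmic factors. Whenever it can, the strategy samples an alternative only where that alternative is already known to be best, and extrapolates across the decision boundary.

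## 1. Contextual Selection

Suppose that $M$ treatments have unknown performances $\theta_1(x),\dots,\theta_M(x)$, where $x$ describes a patient. The aim is to learn the rule $x\mapsto\arg\max_i\theta_i(x)$ from noisy samples. Zhang (2019) and Ding et al. (2022) formulate this problem with Gaussian process priors and prove that a myopic sampling strategy is consistent.

Their formulation differs from a contextual bandit in two ways: the experimenter chooses the covariates, and the regret incurred while sampling is ignored. Ignoring it is harmless for a simulation model. In a trial, however, it is the harm done to the participants. We ask how large this harm must be when the covariates can be chosen.

Let $\delta$ be the target opportunity cost of the final rule, and put $\Lambda=\log(1/\delta)$. For the Matérn model of Section 3, the required budget and regret are as follows.

| Smoothness | Budget $N_\delta$ | Regret $R_\delta$ |
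|---|---|---|
| $0<\nu\le1$ | $\delta^{-(\nu+d)/(2\nu)}$ | $\delta^{-d/(2\nu)}$ |
| $1<\nu<2$ | $\delta^{-(2\nu+d-1)/(2\nu)}$ | $\delta^{-d(2-\nu)/(2\nu+d(\nu-1))}$ |
| $\nu\ge2$ | $\delta^{-(2\nu+d-1)/(2\nu)}$ | $\Lambda^{\max\{2,\,1+d/(2\nu-2)\}}$ |

The regret is sharp up to constants for $\nu>2$. All other entries are sharp up to powers of $\Lambda$. One strategy attains both columns at once (Theorem 1).

For example, take four covariates and $\nu=7/2$. A nearly optimal budget is about $\delta^{-10/7}$ samples, and their *total* expected regret can be kept to $O(\Lambda^2)$. With randomly arriving covariates and a fixed horizon, the same accuracy forces regret of order at least $\delta^{-4/7}$ (Proposition 1).

We also treat fixed performance functions of Hölder smoothness $\nu>1$ that satisfy margin and transversality conditions. There, with high probability, all but polylogarithmically many participants receive their best treatment (Theorem 2).

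## 2. Related Literature

- **Contextual bandits.** Perchet and Rigollet (2013) and Hu et al. (2022) study nonparametric rewards with randomly arriving covariates.
  - With margin exponent one, the minimax regret in Hu et al. is $N^{d/(2\nu+d)}$ up to logarithms.
  - Their algorithm is the closest precursor of ours. It also estimates an arm mainly from its own decision region, but it assumes that these regions are regular.
  - Theorem 1 makes no such assumption. Its regret is governed by how often regularity fails under the prior.
- **Regression discontinuity.** Comparing treatments by extrapolating from two sides of a boundary goes back to Thistlethwaite and Campbell (1960). There the boundary is given, whereas here it must be learned.
- **Active learning and active contexts.** Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) study minimax label complexity. Shekhar and Javidi (2019) study Gaussian process level sets, and Shahverdikondori et al. (2026) study selection with finitely many contexts.
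  - These works do not count intermediate regret.
  - Our budget exponent is the familiar active learning exponent. The contribution is the regret column and its compatibility with that budget.
- **Terminal versus cumulative regret.** Bubeck et al. (2011) and Qin and Russo (2024) study this trade-off without covariates. Krishnamurthy et al. (2023) study it with random covariates.
- **Bayesian bandits.** Lai (1987) obtains Bayes regret of order $\log^2N$ without covariates. We obtain the same order for learning a whole decision rule when $\nu>2$ and $\nu\ge1+d/2$.

## 3. Nonparametric Bayesian Formulation

Fix $M\ge2$ and $\mathcal X=[0,1]^d$. We assume the following.

1. The $\theta_i$ are restrictions to $\mathcal X$ of independent, centered, stationary Gaussian processes. Their spectral densities lie between positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, for a known $\nu>0$.
2. A sample at $(a^n,v^n)$ equals $\theta_{a^n}(v^n)$ plus independent $\mathcal N(0,\lambda_{a^n})$ noise, with each $\lambda_i>0$.
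3. The covariate density $\gamma$ is bounded above and away from zero.

### Objective of the sampling strategy

A strategy $\pi$ with budget $N$ takes $T\le N$ samples sequentially and returns a rule $\hat\imath$. It may randomize. Define the advantage and the loss of alternative $i$ by
$$G_i=\theta_i-\max_{j\ne i}\theta_j,\qquad L_i=\max\{0,-G_i\}.$$
The opportunity cost and the intermediate regret are
$$\mathrm{OC}(\pi)=\mathbb E\int_{\mathcal X}L_{\hat\imath(x)}(x)\gamma(x)\,dx,\qquad \mathrm{Reg}(\pi)=\mathbb E\sum_{n<T}L_{a^n}(v^n).$$
Minimizing $\mathrm{OC}$ is equivalent to the objective in Zhang (2019).

Put $\alpha=\min\{\nu,1\}$ and $\beta=\min\{\max\{\nu,1\},2\}$. Then $N_\delta=\delta^{-(2\nu+d-\alpha)/(2\nu)}$. For $\nu<2$,
$$R_\delta=\delta^{-d(2-\beta)/(2\nu+d(\beta-1))}.$$
Constants $c,C>0$ depend only on the model and may change between lines. Throughout, $\delta$ is sufficiently small.

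### Standard facts

We use the following results. See van der Vaart and van Zanten (2008) for F1–F2 and Adler and Taylor (2007) for F3.

**F1.** The reproducing kernel Hilbert space $\mathcal H_i$ of $\theta_i$ consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Each $b\in\mathcal H_i$ defines a linear functional $I(b)\sim\mathcal N(0,\|b\|^2)$ of $\theta_i$. Projecting onto the affine functions gives
$$\theta_i(x)=\theta_i^\perp(x)+\xi_0+\xi\cdot x, \tag{1}$$
where $(\xi_0,\xi)$ is a nondegenerate centered Gaussian vector independent of $\theta_i^\perp$.

**F2 (Cameron–Martin).** For $b\in\mathcal H_i$ and measurable $\Psi\ge0$,
$$\mathbb E\Psi(\theta_i)=\mathbb E\big[\Psi(\theta_i+b)e^{-I(b)-\|b\|^2/2}\big].$$
Translating a symmetric event by $b$ multiplies its probability by at least $e^{-\|b\|^2/2}$.

**F3 (Dudley–Borell).** Let $X$ be a centered Gaussian field on a cube of side $3$. Suppose that $\operatorname{Var}X(u)\le s^2$ and $\operatorname{Var}(X(u)-X(u'))\le s^2|u-u'|^a$ for a fixed $a>0$. Then $\mathbb P(\sup|X|>Cts)\le e^{-t^2}$ for $t\ge1$. Moreover, for integers $k<\nu$, the $C^k$ norm of $\theta_i$ has all moments.

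**F4 (Gaussian correlation; Royen, 2014).** Suppose that each of several events is a countable intersection of constraints $|X_k|\le t_k$ on a centered Gaussian family. Then their joint probability is at least the product of their probabilities.

**F5 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** For any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

## 4. One-Sided Sampling Strategy

We now define a strategy $\pi_\delta$ with budget $N=\lceil N_\delta\rceil$. Let $\mathcal P$ be the space of polynomials of degree at most $p=\lfloor\nu\rfloor$, and let $D=\dim\mathcal P$. Set
$$h_m=2^{-m},\qquad \epsilon_m=C_1\sqrt\Lambda\,h_m^\nu,\qquad n_m=\lceil h_m^{-2\nu}\rceil,$$
where $C_1$ is a large constant fixed in Section 6. Define
$$m_*=\min\{m:h_m^{2\nu}\le\delta\},\qquad m_\circ=\min\{m:h_m^{2\nu+d(\beta-1)}\le\delta\}.$$
Thus $m_\circ\le m_*\le C\Lambda$.

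At stage $m$, partition $\mathcal X$ into dyadic *cells* $Q$ of side $h_m$. Let $Q^+$ be the concentric closed cube of side $3h_m$, intersected with $\mathcal X$.

**Nodes.** Every nonempty $\Omega\subseteq\mathcal X$ contains nodes $z_1,\dots,z_r$, with $r\le D$, for which there are $\phi_1,\dots,\phi_r\in\mathcal P$ satisfying
$$P=\sum_kP(z_k)\phi_k\quad\text{for all }P\in\mathcal P,\qquad |\phi_k|\le2,\qquad\text{on }\Omega. \tag{2}$$
To see this, fix a basis of $\mathcal P|_\Omega$. Choose nodes at which the absolute interpolation determinant is at least half its supremum, and apply Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

**State.** The strategy keeps a set of contenders $A_m(x)$ at each point and a frozen region $F_m$. Initially $A_0(x)=\{1,\dots,M\}$ and $F_0=\emptyset$. At stage $m$, put
$$S_i=\{x:A_{m-1}(x)=\{i\}\},\qquad U_i=\{x\notin F_{m-1}:\ i\in A_{m-1}(x),\ |A_{m-1}(x)|\ge2\}.$$
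A pair $(i,Q)$ is *open* if $U_i\cap Q\ne\emptyset$. An open pair is *free* if $S_i\cap Q^+\neq\emptyset$ and
$$\sup_{U_i\cap Q}|P|\le6^p\sup_{S_i\cap Q^+}|P|\qquad\text{for all }P\in\mathcal P. \tag{3}$$
Otherwise it is *paid*.

**Stage $m=1,\dots,m_*$.**

1. If $m>m_\circ$, form $F_m$ by adding to $F_{m-1}$ every cell that has a paid pair. Otherwise let $F_m=\emptyset$.
2. For each open pair in an unfrozen cell, let $\Omega=S_i\cap Q^+$ if it is free and $\Omega=U_i\cap Q$ if it is paid. Sample alternative $i$ exactly $n_m$ times at each node of $\Omega$. With batch means $\bar y_k$, set $\hat\theta_i=\sum_k\bar y_k\phi_k$ on $U_i\cap Q$.
3. At each $x\notin F_m$ with at least two contenders, remove those whose estimate is more than $2\epsilon_m$ below the largest estimate. Leave all other contender sets unchanged.

Stop after stage $m_*$, or just before a stage that would exceed the budget. At each $x$, return the contender with the smallest index. All sets involved are semialgebraic in the data, so the nodes can be chosen measurably.

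## 5. Asymptotic Analysis

**Theorem 1.** *Under Assumptions 1–3, the following hold for all sufficiently small $\delta$.*

*(i) The strategy $\pi_\delta$ has budget $\lceil N_\delta\rceil$ and satisfies*
$$\mathrm{OC}(\pi_\delta)\le\Lambda^C\delta,\qquad \mathrm{Reg}(\pi_\delta)\le\begin{cases}CR_\delta,&\nu>2,\\ \Lambda^CR_\delta,&\nu\le2.\end{cases}$$

*(ii) Every strategy $\pi$ with budget $N$ and $\mathrm{OC}(\pi)\le\delta$ satisfies*
$$N\ge cN_\delta,\qquad \mathrm{Reg}(\pi)\ge\begin{cases}cR_\delta,&\nu>2,\\ \Lambda^{-C}R_\delta,&\nu\le2.\end{cases}$$
*If $\nu>1$, it also satisfies $\mathrm{Reg}(\pi)\ge c\Lambda^2$.*

Running the strategy with $\delta\Lambda^{-C-1}$ in place of $\delta$ gives opportunity cost at most $\delta$. This changes the budget by a power of $\Lambda$. For $\nu>2$, it changes the regret bound only by a constant factor. Replacing the returned rule by the posterior-mean rule can only lower the opportunity cost.

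The proof of (i) rests on one observation. An inferior alternative needs to be sampled only near an approximate local maximum of its advantage whose height is close to zero. Such maxima are rare under the prior.

## 6. Proof of the Upper Bound

We analyze the run that ignores the budget. The actual run is an initial segment of it.

### Step 1: A good event

For $0<h\le1$, put $s_k=h^{\min\{k,\nu\}}$ if $k\ne\nu$, and $s_k=h^\nu\sqrt{\log(2/h)}$ if $k=\nu$.

**Lemma 1.** *Let $f$ be one of the $\theta_i$ or a difference of two of them. Write $f=g+\rho$, where $g$ contains the frequencies $|\omega|\le1/h$. For $0\le k\le p+2$, each $k$th partial derivative of $g$ has variance at most $Cs_k^2h^{-2k}$. On any cube of side at most $3h$, and for $t\ge1$, each of*
$$\sup|\rho|\le Cth^\nu,\qquad h^k\sup|\nabla^kg|\le Cts_k$$
*fails with probability at most $e^{-t^2}$.*

*Proof.* Integrating the spectral density gives the variance bounds, and also $\operatorname{Var}\rho(x)\le Ch^{2\nu}$. Using $1-\cos z\le2|z|^\alpha$ and $\alpha<2\nu$,
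$$\operatorname{Var}(\rho(x)-\rho(y))\le Ch^{2\nu}(|x-y|/h)^\alpha.$$
Since $g$ has frequencies at most $1/h$, the increments of $h^k\partial^kg$ have variance at most $Cs_k^2(|x-y|/h)^2$. Rescale by $h$ and apply F3. ∎

Define
$$K_m=1+\max_j\inf\Big\{\sup_{\mathcal X}\|\nabla^2g\|_{\rm op}:\ g\in C^2(\mathcal X),\ \sup_{\mathcal X}|\theta_j-g|<\epsilon_{m-1}\Big\}.$$
This quantity is unchanged when an affine function is added to any $\theta_j$.

Let $\eta_m=\epsilon_m/(1+4D6^p)$. Let $\mathcal G$ be the event that the following hold for all $j$, all stages $m\le m_*$, and all cells $Q$.

- **G1.** We have $\sup|\theta_j|\le\epsilon_0$. On $Q^+$, the function $\theta_j$ is within $\eta_m$ of a member of $\mathcal P$. Every batch mean has noise at most $\eta_m$ in absolute value.
- **G2.** The oscillation of $\theta_j$ on $Q$ is at most $C\Lambda h_m^\alpha$.
- **G3.** If $\nu\le2$, then $K_m\le C\Lambda h_m^{\nu-2}$.

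Apply Lemma 1 with $t=C\sqrt\Lambda$. For G1, use $h=1$ for the supremum, and use the degree-$p$ Taylor polynomial of $g$, noting that $p+1>\nu$. For G2 and G3, use $k=1$ and $k=2$. Given $\theta$ and the past, the noise in a batch mean is Gaussian with standard deviation at most $Ch_m^\nu$.

There are at most $\delta^{-C}$ cells and batches. We can therefore fix $C_1$ so that $\mathbb P(\mathcal G^c)\le\delta^2/N^2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\delta$ to each of $\mathrm{OC}$ and $\mathrm{Reg}$.

### Step 2: The contenders are correct

**Lemma 2.** *Under G1, $A_m(x)$ contains every best alternative at $x$. If $x\notin F_m$, then $L_i(x)\le4\epsilon_m$ for every $i\in A_m(x)$.*

*Proof.* For a free pair, (3) extends the identity in (2) to $U_i\cap Q$ and gives $|\phi_k|\le2\cdot6^p$ there. For a paid pair these statements are immediate. Comparing with the polynomial in G1 gives, on $U_i\cap Q$,
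$$|\hat\theta_i-\theta_i|\le\eta_m+2\eta_m\sum_k|\phi_k|\le\epsilon_m.$$
Hence no best alternative is removed, and each survivor is within $4\epsilon_m$ of the best. The claim holds at $m=0$ and follows by induction. ∎

Fix a stage $m$ and write $\epsilon=\epsilon_{m-1}$, $h=h_m$ and $K=K_m$. Lemma 2 has three consequences.

- Samples for free pairs have zero regret. Samples for paid pairs have regret at most $4\epsilon$.
- On $U_i$, we have $|G_i|\le4\epsilon$.
- If $x\notin F_{m-1}$ and $G_i(x)>4\epsilon$, then $x\in S_i$.

### Step 3: Paid pairs require critical points

Choose $g_j$ within $\epsilon$ of $\theta_j$, with Hessian norm at most $K$. Then $\min_{j\ne i}(g_i-g_j)$ is within $2\epsilon$ of $G_i$, and it becomes concave after subtracting $K|x|^2$. Thus, for $v,y\in\mathcal X$ and $0\le t\le1$,
$$G_i((1-t)v+ty)\ge(1-t)G_i(v)+tG_i(y)-4\epsilon-Kt(1-t)|y-v|^2. \tag{4}$$

Put $\ell=\min\{h,\sqrt{\epsilon/K}\}$ and $B(v)=\{y\in\mathcal X:|y-v|\le\ell\}$. Call $v$ *critical for $i$ at stage $m$* if
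$$G_i(v)\ge-4\epsilon\qquad\text{and}\qquad G_i\le24\epsilon\ \text{ on }B(v).$$
This property depends only on $\theta$. Let $Z_m$ be the number of stage-$m$ cells that contain a critical point for some $i$.

**Lemma 3.** *Under G1, if $(i,Q)$ is paid and $Q^+\cap F_{m-1}=\emptyset$, then $Q$ contains a critical point for $i$.*

*Proof.* Suppose that it contains none, and take $v\in U_i\cap Q$. Since $G_i(v)\ge-4\epsilon$, some $y\in B(v)$ has $G_i(y)>24\epsilon$. For $t\in[1/2,1]$, (4) gives
$$G_i((1-t)v+ty)\ge(-2+12-4-\tfrac14)\epsilon>4\epsilon.$$
So this half of the segment lies in $S_i\cap Q^+$.

By Chebyshev's inequality for polynomials, a univariate polynomial $u$ of degree at most $p$ satisfies
$$|u(0)|\le T_p(3)\sup_{[1/2,1]}|u|\le6^p\sup_{[1/2,1]}|u|,$$
where $T_p$ is the Chebyshev polynomial. Applying this along the segment proves (3), a contradiction. ∎

### Step 4: Critical points are rare

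The next lemma handles all decision geometries at once, including thin regions, junctions of several alternatives, and the boundary of $\mathcal X$. Its proof adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré, 1995).

**Lemma 4.** $\ \mathbb E[Z_m\mid K_m]\le C\epsilon\min\{\ell^{-d},(1+\epsilon/\ell^2)^d\}.$

*Proof.* Fix $i$. Condition on $\theta_i^\perp$ in (1) and on all $\theta_j$ with $j\ne i$. This fixes $K$ and $\ell$, and
$$G_i(y)=G^\perp(y)+\xi_0+\xi\cdot y$$
for a fixed continuous function $G^\perp$. The density of $(\xi_0,\xi)$ is at most $Ce^{-c|\xi|^2}$.

Tile $\mathcal X$ by equal closed dyadic cubes $q$ of diameter in $(\ell/4,\ell/2]$, with centers $x_q$. Each tile meets at most $3^d$ cells, so it suffices to count tiles.

Suppose that $q$ contains a critical point $v$. Then $\max_qG_i\in[-4\epsilon,24\epsilon]$. For given $\xi$, this confines $\xi_0$ to an interval of length $28\epsilon$. Moreover,
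$$G_i\le G_i(v)+28\epsilon\quad\text{on }B(v). \tag{5}$$
Condition (5) does not involve $\xi_0$. Let $\Xi_q$ be the set of $\xi$ for which some $v\in q$ satisfies (5). The expected number of tiles containing a critical point is at most
$$C\epsilon\sum_q\int_{\Xi_q}e^{-c|\xi|^2}d\xi. \tag{6}$$
There are at most $C\ell^{-d}$ tiles, which gives the first bound.

For the second bound, take $\xi\in\Xi_q$ and $v\in q$ satisfying (5). If $r=|y-v|\ge\ell$, apply (4) with $t=\ell/r$. Together with (5), this yields
$$G_i(y)-G_i(v)\le32\epsilon r/\ell+Kr^2\le33\epsilon r^2/\ell^2.$$

Put $\tau=50\epsilon/\ell^2$ and $\Phi(y)=G_i(y)-\tau|y-x_q|^2$. Suppose that $u=|y-x_q|\ge2\ell$. Since $|v-x_q|\le\ell/4$, we have $\ell\le r\le9u/8$. Therefore
$$\Phi(y)-\Phi(v)\le(42-50)\epsilon u^2/\ell^2+50\epsilon/16<0.$$
So every maximizer of $\Phi$ on $\mathcal X$ lies within $2\ell$ of $x_q$.

Up to an additive constant,
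$$\Phi(y)=G^\perp(y)-\tau|y|^2+\zeta\cdot y,\qquad\zeta=\xi+2\tau x_q.$$
The maximizers of the right side depend only on $\zeta$. At most $C$ tile centers lie within $2\ell$ of a given point. Hence each $\zeta$ belongs to at most $C$ of the sets $\Xi_q+2\tau x_q$. The sum in (6) is therefore at most
$$C\int_{\mathbb R^d}\sup_{x\in\mathcal X}e^{-c|\zeta-2\tau x|^2}\,d\zeta\le C(1+\tau)^d.$$
Summing over $i$ completes the proof. ∎

If $\nu>2$, then $K_m\le1+\max_j\sup\|\nabla^2\theta_j\|_{\rm op}$, which has all moments. Separating the cases $\ell=h$ and $\epsilon/\ell^2=K$ gives
$$\mathbb EZ_m\le C\epsilon_{m-1}\Big(1+\min\big\{h_m^{-d},(\sqrt\Lambda\,h_m^{\nu-2})^d\big\}\Big). \tag{7}$$

If $\nu\le2$, the bound in G3 implies $\ell^{-2}\le C\Lambda h^{-2}$ and $\epsilon/\ell^2\le C\Lambda h^{\nu-2}$. Use the first bound of Lemma 4 for $\nu\le1$ and the second for $1<\nu\le2$. Together with (7), this gives, for every $\nu$,
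$$\mathbb E[Z_m\mathbf 1_{\mathcal G}]\le\Lambda^C\epsilon_{m-1}h_m^{-d(2-\beta)}. \tag{8}$$

### Step 5: The regret

Paid pairs are sampled only at stages $m\le m_\circ$, when nothing is frozen. By Lemma 3, the regret on $\mathcal G$ is at most
$$4MD\sum_{m\le m_\circ}n_m\epsilon_{m-1}Z_m.$$
Also $n_m\epsilon_{m-1}^2\le C\Lambda$.

For $\nu\le2$, (8) bounds the expectation by $\Lambda^Ch_{m_\circ}^{-d(2-\beta)}\le\Lambda^CR_\delta$.

For $\nu>2$, the two terms in the minimum in (7) are geometric in $m$, with one increasing and the other decreasing. They cross when $h_m\asymp\Lambda^{-1/(2\nu-2)}$. The expectation is thus at most
$$C\Lambda\big(m_\circ+\Lambda^{d/(2\nu-2)}\big)\le CR_\delta.$$

### Step 6: The opportunity cost

Work on $\mathcal G$.

*Frozen points.* A point $x$ frozen at stage $m$ has final loss at most $4\epsilon_{m-1}$. By Lemma 3, either its cell $Q$ contains a critical point, or $Q^+$ meets a cell frozen earlier.

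Repeating this argument leads to a cell $Q'$, frozen at a stage $m'\in(m_\circ,m]$, that contains a critical point of that stage. The sup-norm distance from $x$ to $Q'$ is at most $2\sum_{k>m'}h_k=2h_{m'}$. The loss at $x$ is at most $4\epsilon_{m'-1}$.

The cost over frozen points is therefore at most $C\sum_{m>m_\circ}\epsilon_{m-1}h_m^dZ_m$. By (8), its expectation on $\mathcal G$ is at most
$$\Lambda^C\sum_{m>m_\circ}h_m^{2\nu+d(\beta-1)}\le\Lambda^C\delta.$$

*Unfrozen points.* Define
$$V(t)=\operatorname{vol}\{x:\min_i|G_i(x)|\le t\}.$$
Let $T_m$ be the number of samples in stages $1,\dots,m$. By G2, a cell with an open pair at stage $k$ lies inside $\{\min_i|G_i|\le C\Lambda h_k^\alpha\}$. Hence
$$T_m\le C\sum_{k\le m}h_k^{-2\nu-d}\,V(C\Lambda h_k^\alpha). \tag{9}$$

If $k$ is the last completed stage, the cost over unfrozen points is at most $C\epsilon_kV(4\epsilon_k)$. Either $k=m_*$ or $T_{k+1}>N$. This cost is consequently at most
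$$C\epsilon_{m_*}V(4\epsilon_{m_*})+\frac CN\sum_{m\le m_*}\epsilon_{m-1}V(4\epsilon_{m-1})T_m. \tag{10}$$

Fix $i\ne j$. By (1), the value of $\theta_i-\theta_j$ at one point has density at most $C$. Its values at two points $x\ne y$ have joint density at most $C/|x-y|$. Both values therefore lie in $[-t,t]$ with probability at most $Ct\min\{1,t/|x-y|\}$. Integrating over $x,y$ and summing over pairs gives
$$\big(\mathbb EV(t)^2\big)^{1/2}\le Ct\sqrt{\log(2+1/t)}.$$
Insert (9) into (10) and apply Cauchy–Schwarz. Since $d\ge\alpha$, the expectation is at most
$$\Lambda^C\big(\delta+h_{m_*}^{-(d-\alpha)}/N\big)\le\Lambda^C\delta.$$
This proves Theorem 1(i). ∎

## 7. Proof of the Lower Bound

Fix a strategy with $\mathrm{OC}(\pi)\le\delta$, and write $\Delta=\theta_1-\theta_2$.

### Step 1: A change of measure

The following lemma is a Bayesian version of the argument of Lai and Robbins (1985). For $b\in\mathcal H_2$, put
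$$J_b(\theta)=\mathbb E\Big[\sum_{n<T}b(v^n)^2\mathbf 1\{a^n=2\}\,\Big|\,\theta\Big].$$

**Lemma 5.** *Fix a constant $C_2$, a number $\eta>0$, and a measurable set $\mathcal Y\subseteq\mathcal X$. Let $W=W(\theta)\ge0$ vanish unless $|I(b)|\le C_2\|b\|$, and suppose that*
$$W\le\operatorname{vol}\{x\in\mathcal Y:\ G_1(x)\ge\eta,\ b(x)\ge\Delta(x)+\eta\}.$$
*Then the contribution of $\mathcal Y$ to $\mathrm{OC}(\pi)$ is at least $c\eta e^{-\|b\|^2}\mathbb E[We^{-CJ_b}]$.*

*Proof.* Obtain $\theta'$ from $\theta$ by adding $b$ to $\theta_2$. By the chain rule, the divergence from the law of the experiment under $\theta$ to its law under $\theta'$ is $J_b(\theta)/(2\lambda_2)$.

At a point in the displayed set, every choice other than $1$ loses at least $\eta$ under $\theta$. Choice $1$ loses at least $\eta$ under $\theta'$. By F5, the two expected costs on $\mathcal Y$ sum to at least $c\eta We^{-CJ_b}$.

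Average over the prior and use F2 for the cost under $\theta'$. The weight in F2 is at least $ce^{-\|b\|^2}$ whenever $W>0$. ∎

### Step 2: The probability of a near tie

**Lemma 6.** *Let $0<\eta\le1$, let $b\in\mathcal H_2$, and let $X_0$ be a cell or a single point. For a suitable constant $C_2$, the event*
$$\theta_j\le\theta_1-1\text{ on }\mathcal X\ \ (j\ge3),\qquad |I(b)|\le C_2\|b\|,\qquad \eta\le\Delta\le3\eta\text{ on }X_0 \tag{11}$$
*has probability at least $c\,\mathbb P(\sup_{X_0}|\Delta|\le\eta)$. If $\nu>1$ and $X_0=\{x\}$, the same bound holds with the added requirement that $\partial_1\Delta\ge1$ on $\mathcal X$.*

*Proof.* For a large constant $B_0$, intersect the events
$$\max_j\sup|\theta_j|\le B_0,\qquad |I(b)|\le\|b\|,\qquad \sup_{X_0}|\Delta|\le\eta.$$
For the last assertion, also require $\sup|\partial_1\Delta|\le B_0$. By F4, the intersection has probability at least $c\,\mathbb P(\sup_{X_0}|\Delta|\le\eta)$.

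Translate $\theta_j$ by $-2B_0-1$ for $j\ge3$. Translate $\theta_2$ by $-2\eta$, or by $y\mapsto-2\eta-(B_0+1)(y_1-x_1)$ for the last assertion. These translations have bounded norm. They change $I(b)$ by at most $C\|b\|$, and by F2 they reduce the probability by at most a constant factor. The translated event has all the required properties. ∎

For a single point, $\mathbb P(|\Delta(x)|\le\eta)\ge c\eta$. For a cell $Q$ of side $h$, we claim that if $\nu\ne2$, then
$$\mathbb P\Big(\sup_Q|\Delta|\le\eta\Big)\ge c\eta\min\{1,\eta/s_1\}^d\qquad\text{whenever }C_3h^{\min\{\nu,2\}}\le\eta\le1. \tag{12}$$

To see this, split $\Delta=g+\rho$ as in Lemma 1, and linearize $g$ at the center $x_Q$ of $Q$. For large $C_3$, the total remainder is at most $\eta/3$ on $Q$ with probability at least $1/2$. The variables $g(x_Q)$ and $h\partial_kg(x_Q)$ have standard deviations at most $C$ and $Cs_1$. Require them to be at most $\eta/3$ and $\eta/(3d)$ in absolute value, respectively, and apply F4.

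Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $b_Q$ be its rescaling to $Q$, multiplied by $4\eta$. Then $b_Q=4\eta$ on the middle cube $Q^-$, and Sobolev scaling gives
$$\|b_Q\|^2\le C\eta^2h^{-2\nu}.$$
Write $J_Q=J_{b_Q}$.

### Step 3: The budget

Take $\eta=h^\nu$. Let $W_Q$ be the volume of the set of $x\in Q^-$ for which (11) holds with $X_0=\{x\}$ and $b=b_Q$. When $\nu>1$, include the derivative requirement. Then
$$\mathbb EW_Q\ge c\eta h^d,\qquad W_Q\le2\eta h^{d-\alpha}.$$
For $\nu\le1$, the second inequality follows from $W_Q\le h^d$. For $\nu>1$, each line in the first coordinate direction meets $\{\eta\le\Delta\le3\eta\}$ in a set of length at most $2\eta$.

Lemma 5 gives
$$\mathrm{OC}(\pi)\ge c\eta\sum_Q\mathbb E[W_Qe^{-CJ_Q}]. \tag{13}$$
We have $\sum_QJ_Q\le16\eta^2N$ and $\sum_Q\mathbb EW_Q\ge c\eta$. Jensen's inequality, with weights $W_Q$, yields
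$$\delta\ge ch^{2\nu}\exp(-Ch^{2\nu+d-\alpha}N).$$
Choose a dyadic $h$ with $h^{2\nu}$ a sufficiently large, bounded multiple of $\delta$. This proves $N\ge cN_\delta$.

### Step 4: Regret from local alternatives

Let $\mathcal A_Q$ be the event (11) with $X_0=Q$ and $b=b_Q$. Suppose that $\mathbb P(\mathcal A_Q)\ge w$ for every cell. Let $R_Q$ be the expected regret from samples in $Q$.

On $\mathcal A_Q$, each sample of alternative $2$ in $Q$ loses at least $\eta$. Hence $\mathbb E[J_Q\mathbf 1_{\mathcal A_Q}]\le16\eta R_Q$.

Apply Lemma 5 with $W=\operatorname{vol}(Q^-)\mathbf 1_{\mathcal A_Q}$. Use Jensen's inequality first on $\mathcal A_Q$ and then over the cells. Since $\sum_QR_Q=\mathrm{Reg}(\pi)$,
$$\delta\ge c\eta w\exp\big(-C\eta^2h^{-2\nu}-C\eta h^d\,\mathrm{Reg}(\pi)/w\big).$$
Equivalently,
$$\mathrm{Reg}(\pi)\ge\frac{cw}{\eta h^d}\Big\{\log\frac{c\eta w}{\delta}-C\eta^2h^{-2\nu}\Big\}. \tag{14}$$

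*Case $\nu<2$.* Take $\eta=C_3h^\nu$, and choose a dyadic $h$ with $h^{2\nu+d(\beta-1)}$ a large, bounded multiple of $\delta\Lambda^{d/2}$. By Lemma 6 and (12), we may take $w=c\eta h^{d(\beta-1)}\Lambda^{-d/2}$. The expression in braces is then at least $1$. Therefore
$$\mathrm{Reg}(\pi)\ge c\Lambda^{-d/2}h^{-d(2-\beta)}\ge\Lambda^{-C}R_\delta.$$

*Case $\nu>2$.* Take $\eta=h$, with $h$ a large, bounded multiple of $\Lambda^{-1/(2\nu-2)}$. By Lemma 6 and (12), we may take $w=ch$. The expression in braces is then at least $\Lambda/2$. Therefore
$$\mathrm{Reg}(\pi)\ge c\Lambda^{1+d/(2\nu-2)}.$$

### Step 5: Regret from global alternatives

Let $\nu>1$. Projecting onto constants gives $\theta_2=\theta_2^\circ+\xi_0$, where $\xi_0=I(1)/\|1\|^2$ is independent of $\theta_2^\circ$. Consider the event
$$\mathcal B=\big\{\theta_j\le\theta_1-1\text{ on }\mathcal X\ (j\ge3),\quad \|\theta_1-\theta_2^\circ\|_{C^1}\le B_0\big\}.$$
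It is independent of $\xi_0$. By F2 and F3, it has positive probability for large $B_0$.

For dyadic $\eta\le1$, put
$$\mathcal A_\eta=\mathcal B\cap\{\eta\le\min_{\mathcal X}\Delta<2\eta\}.$$
These events are disjoint. Given the other variables, $\mathcal A_\eta$ requires $\xi_0$ to lie in an interval of length $\eta$ within a fixed bounded range. Thus $\mathbb P(\mathcal A_\eta)\ge c\eta$.

On $\mathcal A_\eta$, the Lipschitz bound gives $\operatorname{vol}\{\Delta\le3\eta\}\ge c\eta^d$. For $b\equiv4\eta$, we also have $|I(b)|\le C\|b\|$ there. Every sample of alternative $2$ loses at least $\eta$.

Let $r_\eta$ be the contribution of $\mathcal A_\eta$ to $\mathrm{Reg}(\pi)$. Then $\mathbb E[J_b\mid\mathcal A_\eta]\le Cr_\eta$. Lemma 5 and Jensen's inequality give
$$\delta\ge c\eta^{d+2}e^{-Cr_\eta}.$$
So $r_\eta\ge c\Lambda$ whenever $\eta\ge\delta^{1/(2d+4)}$. There are at least $c\Lambda$ such dyadic values, and hence $\mathrm{Reg}(\pi)\ge c\Lambda^2$.

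Together with Step 4, this proves Theorem 1(ii), including the case $\nu=2$. ∎

## 8. Generalization

The same strategy has a guarantee when the performances are fixed functions. Here $C^\nu(\mathbb R^d)$ denotes the functions whose derivatives up to order $\lceil\nu\rceil-1$ are bounded, with the highest ones Hölder continuous of exponent $\nu-\lceil\nu\rceil+1$.

**Theorem 2.** *Let $\nu>1$, and retain Assumptions 2–3. Let $\theta_1,\dots,\theta_M$ be fixed restrictions of functions in $C^\nu(\mathbb R^d)$. Suppose that there are $C_0,c_0,r_0>0$ such that*

*(a) $V(t)\le C_0t$ for all $t>0$;*

*(b) if $|G_i(v)|\le r_0$ and $0<r\le r_0$, then some $y\in\mathcal X$ with $|y-v|\le r$ satisfies $G_i(y)\ge G_i(v)+c_0r$.*

*Then, for all $\delta$ below a threshold depending on $\theta$, with probability at least $1-\delta$:*

*(i) the rule returned by $\pi_\delta$ satisfies $\int L_{\hat\imath(x)}(x)\gamma(x)\,dx\le\Lambda^C\delta$;*

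*(ii) at most $C\Lambda^{(2\nu+d)/(2\nu-2)}$ samples use an alternative that is not best at the sampled covariate.*

*The constants here may depend on $\theta$.*

For $M=2$, a compactness argument gives (a) and (b) whenever zero is a regular value of $\theta_1-\theta_2$ on every face of the cube. This includes the cube itself and its vertices.

*Proof.* For large $\Lambda$, Taylor's theorem gives G2 and the deterministic parts of G1. The noise part of G1 holds with probability at least $1-\delta$. Lemmas 2 and 3 therefore apply.

Symmetric mollification at scale $h=h_m$ gives $K_m\le Ch^{\beta-2}$. Since $\beta\ge1$, each of $\epsilon$, $\epsilon/h$ and $\epsilon K$ is at most $C\sqrt\Lambda\,h^{\nu-1}$. Recall also that $\epsilon/\ell=\max\{\epsilon/h,\sqrt{\epsilon K}\}$. Hence, once $h\le c\Lambda^{-1/(2\nu-2)}$,
$$24\epsilon\le r_0\qquad\text{and}\qquad 28\epsilon<c_0\min\{\ell,r_0\}.$$
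Condition (b) then excludes critical points.

This threshold is reached before stage $m_\circ$. By Lemma 3 and induction, all later open pairs are free and nothing is frozen. The earlier stages use at most $C\Lambda^{(2\nu+d)/(2\nu-2)}$ samples in total, which proves (ii). Inserting (a) into (9) and (10) proves (i). ∎

## 9. Added Value of Choosing the Covariates

For comparison, we record a Bayesian counterpart of the minimax lower bound of Hu et al. (2022).

**Proposition 1.** *Under Assumptions 1–3, suppose that the covariates arrive independently from $\gamma$ and that each of exactly $N\ge1$ arrivals must be assigned an alternative. Every strategy satisfies*
$$\mathrm{OC}(\pi)\ge cN^{-2\nu/(2\nu+d)},\qquad \mathrm{Reg}(\pi)\ge cN^{d/(2\nu+d)}.$$
*In particular, $\mathrm{OC}(\pi)\le\delta$ forces $\mathrm{Reg}(\pi)\ge c\delta^{-d/(2\nu)}$.*

*Proof.* After $n$ samples, $J_Q\le C\eta^2nh^d$ for every $\theta$. Use (13) with $h\asymp(n+1)^{-1/(2\nu+d)}$. Every rule based on those samples then has opportunity cost at least $c(n+1)^{-2\nu/(2\nu+d)}$.

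The expected regret of the next arrival is the opportunity cost of such a rule. Summing over $n<N$ gives the regret bound. ∎

For $\nu\le1$, the optimal regret with chosen covariates still has the exponent $d/(2\nu)$. For $1<\nu<2$, choosing the covariates strictly lowers the exponent. For $\nu\ge2$, it reduces polynomial regret to polylogarithmic regret.

## 10. Concluding Remarks

- Under Matérn priors, a small budget and a small intermediate regret are compatible: both optima can be attained together, up to logarithmic factors.
- Regret is needed mainly to rule out hidden regions where another alternative wins. Where the decision boundary is transversal and $\nu>1$, refining it requires no inferior assignments.
- The logarithmic factors in the budget, and in the regret for $\nu\le2$, are not determined here.
- The strategy requires known smoothness and access to arbitrary covariate values. Its constants can be large, and we make no claim about its running time or its performance at small budgets.
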